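# Gradient Variance of the Quantum Tilted Loss on the Projector Benchmark: A Short Proof and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Lumbreras, Li and Rebentrost showed that a negative tilt growing linearly in the number of qubits $n$ gives gradient variance $\Omega(1/n^2)$ for a global projector with a product ansatz. We reprove this, for independent uniform angles, using one integration by parts, one elementary integral and Jensen's inequality. In this model, the same argument shows that a negative schedule with $|\gamma(n)|=\Theta(n)$ achieves the bound if and only if $|\gamma(n)|\ge 2n\log(\pi/2)-O(1)$.

## Introduction.

A variational quantum algorithm tunes the angles of a circuit to lower a measured loss [1]. At a random starting point, the derivatives of that loss may have variance exponentially small in the number of qubits $n$. This is called a barren plateau [2]. It occurs even for one layer of single-qubit rotations if the loss is the infidelity with $|0\rangle^{\otimes n}$, where the variance is $\frac18(\frac38)^{n-1}$ [3].

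Qiu, Lumbreras, Li and Rebentrost [4, 5] replace the expectation value by the Quantum Tilted Loss (QTL), which depends on a real tilt $\gamma$. In the example above, they prove that a negative tilt linear in $n$ raises the variance to $\Omega(1/n^2)$. We take this trainability guarantee as their main theorem. Their finite-shot bound, shift rule and Hessian formula follow from standard arguments, which we include in Appendix B.

We prove the theorem by averaging over one angle exactly. What remains is a convex function of the overlap *amplitude* of the other $n-1$ qubits. The only fact we then need about those qubits is that this amplitude has mean $(2/\pi)^{n-1}$. Our contributions, all for this benchmark with independent uniform angles, are as follows.

- **A short proof.** The argument, Results 1 and 2 below, treats every $n\ge1$ and every $\gamma<0$ at once. It uses no tail estimate and no splitting of the parameter space.
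- **All admissible linear schedules.** A negative schedule with $|\gamma(n)|=\Theta(n)$ has variance $\Omega(1/n^2)$ exactly when $|\gamma(n)|\ge c_*n-O(1)$, where $c_*=2\log(\pi/2)\approx0.903$. For example, $\gamma(n)=-n$ gives variance at least $1/(8n^2)$.
- **The true size of the variance.** For $\gamma(n)=-cn+O(1)$, the variance has order $1/n^2$ at $c=c_*$ and grows exponentially when $c>c_*$.

## Definition and properties.

For a Hermitian observable $O$, a parameterized state $\rho(\theta)$ and $\gamma\ne0$, the QTL of [4] is

$$L_\gamma(\theta)=\frac1\gamma\log Z_\gamma(\theta),\qquad Z_\gamma(\theta)=\operatorname{Tr}\big(e^{\gamma O}\rho(\theta)\big).$$

Logarithms are natural, and $\partial_k$ means $\partial/\partial\theta_k$.

**The projector benchmark.** The state is $\bigotimes_{j=1}^n e^{i\theta_j\sigma_x/2}|0\rangle$ and the observable is $O_G=\mathbb I-\Pi$, where $\Pi=|0\rangle\langle0|^{\otimes n}$. As in [3], the angles are independent and uniform over a full period, which we take to be $[-\pi,\pi]$. Since $e^{\gamma O_G}=e^\gamma[\mathbb I+(e^{-\gamma}-1)\Pi]$, we have

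$$L_\gamma(\theta)=1+\frac1\gamma\log\Big(1+(e^{-\gamma}-1)\prod_{j=1}^n\cos^2\frac{\theta_j}2\Big).\tag{1}$$

The argument of the logarithm is positive. Hence $L_\gamma$ is smooth and periodic, and its derivatives have finite variance.

**Relation to the original theorem.** We work from the statement in [4], which asserts $\operatorname{Var}[\partial_kL_{\gamma(n)}]=\Omega(1/n^2)$ for an explicit negative linear schedule. That statement does not print the slope, and we read its variance with the standard initialization above. Our criterion is necessary and sufficient, so it covers every linear schedule for which the assertion holds.

The long version [5] gives its trainability proofs in its Appendix E, pp. 34–39 according to its table of contents. We did not have access to that appendix or to the formal statements it proves. We therefore make no line-by-line comparison, and individual steps below may also occur there. We know of no other proof.

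**Relation to other work.** Logarithms of exponential averages were used earlier as the Gibbs objective [6] and in tilted empirical risk minimization [7]. Ma and Li [8] study gradient amplification by nonlinear losses, and Arrasmith et al. [9] relate gradient variance to differences of cost values. The sinusoidal dependence of an expectation value on one rotation angle underlies shift rules [10, 11] and coordinatewise optimization [12]. Result 1 is classical calculus: the integral in its proof is the normalization of the Poisson kernel. Our contribution is to combine it with convexity in the amplitude.

## Main results: an exact average and the variance bound.

**Result 1: averaging over one angle.** *Let $s>0$ and $z(x)=1+(s^2-1)\cos^2(x/2)$. For $x$ uniform on $[-\pi,\pi]$,*

$$\mathbb E\Big[\frac{z'}z\Big]=0,\qquad \mathbb E\Big[\Big(\frac{z'}z\Big)^2\Big]=\frac{s^2+1}{2s}-1.$$

*Proof.* The first identity holds because $\log z$ is periodic. For the second, put $a=(s^2+1)/2$. Then $z=a+(a-1)\cos x$, so $z''=a-z$. Integration by parts over a period gives

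$$\mathbb E\Big[\Big(\frac{z'}z\Big)^2\Big]=\mathbb E\Big[\frac{z''}z\Big]=a\,\mathbb E\Big[\frac1z\Big]-1.$$

Substituting $y=\tan(x/2)$ gives $\displaystyle\mathbb E\Big[\frac1z\Big]=\frac1\pi\int_{-\infty}^\infty\frac{dy}{s^2+y^2}=\frac1s$. ∎

**Result 2: the benchmark theorem.** *Consider the projector benchmark with independent uniform angles. Let $1\le k\le n$ and $\gamma<0$, and define*

$$\mu=\sqrt{e^{|\gamma|}-1}\,\Big(\frac2\pi\Big)^{n-1},\qquad h(u)=\frac{2+u^2}{2\sqrt{1+u^2}}-1.$$

*Then $\mathbb E[\partial_kL_\gamma]=0$ and*

$$h(\mu)\ \le\ \gamma^2\operatorname{Var}[\partial_kL_\gamma]\ \le\ \frac\mu2.\tag{2}$$

*Consequently, for every negative schedule with $|\gamma(n)|=\Theta(n)$,*

$$\operatorname{Var}[\partial_kL_{\gamma(n)}]=\Omega(1/n^2)\quad\Longleftrightarrow\quad|\gamma(n)|\ge c_*n-O(1),\qquad c_*=2\log\frac\pi2.\tag{3}$$

*Proof.* Set

$$U=\sqrt{e^{|\gamma|}-1}\,\prod_{j\ne k}\cos\frac{\theta_j}2\ \ge0.$$

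The cosines are independent with mean $2/\pi$, so $\mathbb E[U]=\mu$.

With the other angles fixed, (1) reads $L_\gamma=1+\gamma^{-1}\log z(\theta_k)$, where $s^2=1+U^2$. Applying Result 1 and then averaging over the other angles gives $\mathbb E[\partial_kL_\gamma]=0$ and

$$\gamma^2\operatorname{Var}[\partial_kL_\gamma]=\mathbb E[h(U)].\tag{4}$$

Now $h(0)=0$, and

$$h'(u)=\frac12\Big(\frac u{\sqrt{1+u^2}}\Big)^3$$

increases from $0$ towards $\frac12$ on $[0,\infty)$. So on this half-line $h$ is convex, strictly increasing and at most $u/2$. Jensen's inequality gives $h(\mu)\le\mathbb E[h(U)]\le\mu/2$, which is (2).

Finally, let $|\gamma|=\Theta(n)$. By (2), the variance is $\Omega(1/n^2)$ if and only if $\mu=\Omega(1)$. Since $\mu^2=(1-e^{-|\gamma|})\,e^{|\gamma|-c_*(n-1)}$ and the first factor tends to $1$, this holds if and only if $|\gamma|-c_*n$ is bounded below. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

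## Application: tilt schedules in the structured benchmark.

We keep the benchmark and its independent uniform angles.

**An explicit schedule.** Take $\gamma(n)=-n$. Since $e^n-1\ge(e-1)e^{n-1}$ and $4e>\pi^2$, we have $\mu^2\ge e-1$. Thus (2) gives, for every $n\ge1$,

$$\operatorname{Var}[\partial_kL_{-n}]\ge\frac{h(\sqrt{e-1})}{n^2}=\frac{\cosh(1/2)-1}{n^2}\ge\frac1{8n^2}.$$

**Other slopes.** Let $\gamma(n)=-cn+O(1)$ with $c>0$, so that $\mu=\Theta(e^{(c-c_*)n/2})$. From (2) and the inequality $h(\mu)\ge\mu/2-1$,

$$\operatorname{Var}[\partial_kL_{\gamma(n)}]=\begin{cases}O\big(n^{-2}e^{-(c_*-c)n/2}\big),&c<c_*,\\[2pt] \Theta(n^{-2}),&c=c_*,\\[2pt] \Theta\big(n^{-2}e^{(c-c_*)n/2}\big),&c>c_*.\end{cases}$$

In the last case, the ratio of the two bounds in (2) tends to $1$.

**Fixed tilt.** Qiu et al. also observe that a fixed small tilt leaves the plateau in place [4]. Result 1 gives this for every fixed $\gamma\neq0$, of either sign. As shown in Appendix A,

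$$\operatorname{Var}[\partial_kL_\gamma]=\kappa\,\Big(\frac{e^{-\gamma}-1}\gamma\Big)^2\,\frac18\Big(\frac38\Big)^{n-1},\tag{5}$$

where $\kappa=\kappa(n,\gamma)$ lies between $1$ and $e^{3\gamma/2}$. Letting $\gamma\to0$ recovers the value in [3].

**Typical gradients.** A large variance need not mean that a typical derivative is large. Let $\gamma(n)=-cn+O(1)$. Appendix A proves the following.

- If $0<c<\log4$, then $\partial_kL_{\gamma(n)}$ is exponentially small with probability tending to $1$.
- If $c>\log4$, then $|\gamma(n)|\,\partial_kL_{\gamma(n)}$ converges in distribution to a standard Cauchy variable.

For $c_*\le c<\log4$, the variance bound is therefore produced by rare initializations.

## Conclusion and outlook.

In the projector benchmark with uniform angles and negative tilt, the gradient variance is the mean of a convex function of a product of independent cosines. This gives the $\Omega(1/n^2)$ theorem of Qiu et al. and identifies all linear schedules that achieve it. The result concerns exact derivatives, and it does not reduce the measurement cost emphasized in [4, 5]. Result 1 applies to any positive sinusoid after a shift and a rescaling, so it is also available for entangling circuits. Finding circuits for which the remaining average can be controlled is a natural next step.

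## Appendix A. Proofs for the applications.

**Fixed tilt.** For either sign of $\gamma$, Result 1 applies to (1) with

$$s^2=1+(e^{-\gamma}-1)\prod_{j\ne k}\cos^2\frac{\theta_j}2.$$

It gives

$$\gamma^2\operatorname{Var}[\partial_kL_\gamma]=\mathbb E\Big[\frac{(s-1)^2}{2s}\Big]=\mathbb E\Big[\frac{(s^2-1)^2}{2s(s+1)^2}\Big].$$

Since $s$ lies between $1$ and $e^{-\gamma/2}$, the last denominator lies between $8$ and $8e^{-3\gamma/2}$. Since $\mathbb E[\cos^4(\theta_j/2)]=3/8$, the numerator has mean $(e^{-\gamma}-1)^2(3/8)^{n-1}$. This proves (5). ∎

**Typical gradients.** For $\gamma<0$, put $W=(e^{|\gamma|}-1)\prod_{j=1}^n\cos^2(\theta_j/2)$. Differentiating (1) gives, almost surely,

$$|\gamma|\,\partial_kL_\gamma=\frac W{1+W}\,\tan\frac{\theta_k}2.$$

The tangent has the standard Cauchy distribution for every $n$. Euler's log-cosine integral gives $\mathbb E[\log\cos^2(\theta_j/2)]=-\log4$. For $\gamma=-cn+O(1)$, the weak law of large numbers therefore yields $n^{-1}\log W\to c-\log4$ in probability.

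If $c<\log4$, it follows that $\Pr(|\partial_kL_\gamma|\le e^{-\eta n})\to1$ for every $0<\eta<\log4-c$. If $c>\log4$, then $W/(1+W)\to1$ in probability, which gives the Cauchy limit. ∎

## Appendix B. The estimation and derivative formulas.

These are the three general results of [4]. The proofs are standard, and we claim no novelty for them. Throughout, $\gamma\ne0$.

**Finite-shot estimation.** *Let $X_1,\dots,X_m$ be independent outcomes of measuring $O$ on $\rho(\theta)$, lying in an interval $[\lambda_{\min},\lambda_{\max}]$ of length $\Delta>0$. Let $\hat L=\gamma^{-1}\log(m^{-1}\sum_ie^{\gamma X_i})$, $\varepsilon>0$ and $0<\delta<1$. Then $\Pr(|\hat L-L_\gamma|\ge\varepsilon)\le\delta$ whenever*

$$m\ge\frac{(e^{|\gamma|\Delta}-1)^2}{2\gamma^2\varepsilon^2}\log\frac2\delta.$$

*Proof.* Take $\lambda=\lambda_{\min}$ if $\gamma>0$ and $\lambda=\lambda_{\max}$ otherwise. Then $Y_i=e^{\gamma(X_i-\lambda)}$ lies in $[1,e^{|\gamma|\Delta}]$. The logarithm is $1$-Lipschitz there, so the sample mean $\bar Y$ satisfies

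$$|\gamma|\,|\hat L-L_\gamma|=|\log\bar Y-\log\mathbb E\bar Y|\le|\bar Y-\mathbb E\bar Y|.$$

Hoeffding's inequality [13] states that the mean of $m$ independent variables in an interval of length $R$ satisfies $\Pr(|\bar Y-\mathbb E\bar Y|\ge r)\le2e^{-2mr^2/R^2}$. Apply it with $r=|\gamma|\varepsilon$ and $R=e^{|\gamma|\Delta}-1$. ∎

**Shift rule.** *Suppose that $\theta_k$ enters only through one gate $e^{-i\theta_kG}$, where $G$ is Hermitian with eigenvalues $\pm v$ and $v>0$. Let $\theta^\pm$ be $\theta$ with $\theta_k$ shifted by $\pm\pi/(4v)$. Then*

$$\partial_kL_\gamma(\theta)=\frac v\gamma\,\frac{Z_\gamma(\theta^+)-Z_\gamma(\theta^-)}{Z_\gamma(\theta)}.$$

*Proof.* As in [10, 11], write the gate as $\cos(v\theta_k)\mathbb I-i\sin(v\theta_k)G/v$. Then $Z_\gamma=a+b\cos(2v\theta_k-\varphi)$, with $a,b,\varphi$ independent of $\theta_k$. Hence $\partial_kZ_\gamma=v[Z_\gamma(\theta^+)-Z_\gamma(\theta^-)]$. Divide by $\gamma Z_\gamma$. ∎

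**Hessian.** *If $\rho(\theta)$ is twice differentiable, then*

$$\nabla^2L_\gamma=(\gamma Z_\gamma)^{-1}\nabla^2Z_\gamma-\gamma\,\nabla L_\gamma\nabla L_\gamma^\top.$$

*Proof.* Differentiating $Z_\gamma=e^{\gamma L_\gamma}$ twice gives $\nabla^2Z_\gamma=\gamma Z_\gamma(\nabla^2L_\gamma+\gamma\nabla L_\gamma\nabla L_\gamma^\top)$. ∎
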